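# Can Higher Order Rescue Docking Surrogates? Indistinguishable Isomers with Arbitrary Idealized Docking Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast methods for structure-based drug design (SBDD) replace docking with a learned surrogate that scores a ligand without posing it. Message-passing graph neural networks (GNNs) are known to confuse some ligands in the presence of any protein. How costly can such confusion be, and do higher-order GNNs remove it? We answer both questions in the worst case, for an idealized docking model with unit bond lengths, synthetic pockets, and any bounded, finite-range, attractive pair potential. Fix $s$, $\varepsilon$ and a distance cutoff. For every $k$, we construct $s$ isomeric hydrocarbons with $O(k^{3/2})$ atoms that the $k$-dimensional Weisfeiler–Leman test cannot distinguish using bonds and distances within the cutoff. Attaching any protein graph, without protein–ligand distances, does not help. Yet *every* vector in $[0,1]^s$ is, up to $\varepsilon$, the vector of their normalized docking scores in some pocket, under rigid and fully flexible docking alike. On these ligands, the worst-case error of an order-$k$ surrogate is essentially that of a constant predictor. The exponent $3/2$ is optimal. The molecules are large and not drug-like.

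## 1 INTRODUCTION

A docking score is the best interaction energy that a ligand can attain in a protein pocket. Searching over poses is slow, so screening and generation pipelines often predict the score directly from the two molecules. Such a surrogate can only be as accurate as its representation of the ligand allows.

Karczewski et al. (2025) studied this constraint for protein–ligand complexes. They proved that ligands which message passing cannot separate remain inseparable when joined to any protein graph by edges that carry no distances. They also exhibited one such pair, decalin and bicyclopentyl, whose Vina scores in a real pocket are $-5.4$ and $-5.7$ kcal/mol. Their surrogate, SimpleSBDD, uses global descriptors such as the graph diameter, which message passing misses.

This leaves room for two optimistic readings. First, indistinguishable ligands might always dock similarly, since they consist of the same local pieces and can bend to fit a pocket. Second, a few global descriptors, or a GNN of higher order, might guarantee a rough estimate of the score long before they identify the molecule.

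We show that both readings fail in the worst case, in an idealized version of their docking model. At every order there are indistinguishable isomers whose normalized scores can be prescribed independently, to any fixed accuracy, by choosing the pocket. Each isomer contains a system of linear equations, and its bond geometry forces every conformation to solve that system. The solution determines the shape of the molecule throughout, while the network cannot tell which system it was given.

### 1.1 Contributions

1. **(Lower bound)** We realize every profile of normalized, idealized docking scores, up to $\varepsilon$, within a single Weisfeiler–Leman class of arbitrary order (Theorem 3.1). The dependence of ligand size on the order is optimal (Proposition 3.2).
2. **(Construction)** We turn a parity obstruction into a difference in shape that persists in *all* conformations, using hydrocarbons with ideal bond angles (Section 4).
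3. **(Consequences)** On these ligands, order-$k$ surrogates admit no constant-factor guarantee uniform in $\varepsilon$, and screening with them amounts to random selection (Section 5).

## 2 PRELIMINARIES AND RELATED WORK

**Expressivity of GNNs.** Message passing is bounded by the 1-dimensional Weisfeiler–Leman test, and standard higher-order networks by its $k$-dimensional version, $k$-WL (Xu et al., 2019; Morris et al., 2019; Maron et al., 2019). Garg et al. (2020) identify graph properties that message passing cannot compute. Pozdnyakov and Ceriotti (2022) and Joshi et al. (2023) treat geometric networks.

Cai et al. (1992) construct non-isomorphic $k$-WL-equivalent graphs for every $k$. We use their parity idea, with the strategy of keeping a defect away from the pebbles (see also Dawar and Richerby, 2007). Non-isomorphism alone does not give a large docking gap: their graphs differ in a few edges, and a flexible molecule may absorb that change locally.

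**Quantitative limits.** Weisfeiler–Leman lower bounds for approximation are known for constraint satisfaction and vertex cover (Atserias and Dawar, 2019) and for graph edit distance (O'Donnell et al., 2014; Dahan et al., 2026). Blake et al. (2026) document large activity differences between molecules with equal fingerprints. We know of no earlier published lower bound on the docking error of higher-order GNNs.

**Linkages.** Systems of bars and joints can encode hard combinatorial problems and algebraic sets (Saxe, 1979; Kapovich and Millson, 2002; Abel et al., 2025). Our gadgets follow this tradition. They must also tolerate errors independently of the size of the system and preserve the parity symmetries. Closing a molecular chain by adjusting its torsions goes back to Gō and Scheraga (1970).

**Ligands.** Our unit of length is the bond length, and hydrogens are implicit. A *ligand* is a connected graph of carbon atoms, together with an input conformer. Each atom is labelled *linear* (degree two) or *tetrahedral* (degree at most four).

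- A *placement* maps the atoms to $\mathbb R^3$ so that bonds have length 1 and the angle at each linear atom is $180^\circ$.
- A *conformer* is a placement in which all angles at tetrahedral atoms equal $\arccos(-1/3)$ and distinct atoms are at least 1 apart.

A *docking protocol* assigns to each ligand $G$ a set $\mathcal T(G)$ of placements containing all rigid motions of its input conformer. Examples are rigid docking, docking with torsional rotations, and *fully flexible* docking, which allows every conformer.

**Docking scores.** A *pocket* $P$ is a finite set of typed atoms in $\mathbb R^3$, pairwise at least 1 apart. Let $f$ be a bounded function of two atom types and a distance, vanishing at distances above $R$. As in Karczewski et al. (2025, Appendix A), define

$$
\mathcal E(P,\xi)=\sum_{p\in P}\sum_{u\in G} f\big(\mathrm{type}(p),\mathrm{type}(u),\|p-\xi(u)\|\big),\qquad
\mathrm{Dock}(P,G)=\inf_{\xi\in\mathcal T(G)}\mathcal E(P,\xi).
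$$

We call $-\mathcal E$ the *gain*. By volume packing, each ligand atom contributes at most $B=(2R+1)^3\sup|f|$ in absolute value.

Let $\gamma_\nu$ be the supremum, over pockets, of the gain of a straight row of $\nu$ linear atoms. This sequence is subadditive, so

$$\gamma:=\lim_\nu \gamma_\nu/\nu=\inf_\nu\gamma_\nu/\nu .$$

We call $f$ *attractive* if $\gamma>0$. The Vina pair potential (Trott and Olson, 2010) is attractive: two carbons attract at all distances between contact and the cutoff, so a parallel row of carbons is a witness. The *normalized affinity* of an $n$-atom ligand is

$$\alpha(P,G)=-\mathrm{Dock}(P,G)/(\gamma n).$$

**Setting.** Fix a cutoff $r\ge1$. A model sees the ligand's atom labels, bonds and bond orders, and all distances up to $r$ in its input conformer. We write $G\equiv_kG'$ if $k$-WL cannot distinguish these data. For a protein graph $P$ with arbitrary node and pair features, the *complex* $\mathcal C(P,G)$ joins every protein node to every ligand node. The features of the new edges depend only on the labels of their endpoints.

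We use the bijective game characterization (Cai et al., 1992; Hella, 1996). There are $k+1$ pairs of pebbles. In each round Spoiler lifts a pair or plays an unused one. In the latter case Duplicator names a bijection between the node sets, and Spoiler pebbles a node and its image. Then $G\equiv_kG'$ if and only if Duplicator can ensure that the pebbles always define a partial isomorphism preserving node and pair features.

## 3 LIMITS OF HIGHER-ORDER GNNS FOR DOCKING

Our main result says that indistinguishability need not constrain docking scores at all.

**Theorem 3.1.** *Fix a bounded, finite-range, attractive potential, a cutoff $r$, an integer $s\ge2$ and $\varepsilon\in(0,1/2)$. There is a constant $C$ such that, for every $k\ge1$, there are ligands $G_1,\dots,G_s$ of maximum degree three, with the same number $n\le Ck^{3/2}$ of atoms, satisfying the following.*

1. *For all $i,j$ we have $G_i\equiv_kG_j$, and $\mathcal C(P,G_i)\equiv_k\mathcal C(P,G_j)$ for every protein graph $P$.*
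2. *For every $a\in[0,1]^s$ there is a pocket $P_a$ such that, under every docking protocol,*
$$|\alpha(P_a,G_i)-a_i|\le\varepsilon\qquad(i=1,\dots,s).$$
3. *For every pocket $P$, every protocol and every $i$, we have $0\le\alpha(P,G_i)\le1+\varepsilon$.*

By part 3, the interval $[0,1]$ is essentially the entire range available to these ligands. Taking $a=(1,0,\dots,0)$ gives a pocket that binds $G_1$ almost as well as any pocket can. Every other isomer has affinity at most $\varepsilon$ there, even if it may distort its tetrahedral angles and pass through itself.

The ligands cannot be asymptotically smaller. This follows from a standard separator argument and a known bound on Weisfeiler–Leman dimension.

**Proposition 3.2.** *There is an absolute constant $c$ with the following property. If $G$ has $n$ atoms, $k\ge cn^{2/3}$ and $G\equiv_kG'$, then $G$ and $G'$ have equal fully flexible docking scores in every pocket. Hence Theorem 3.1 requires $n=\Omega(k^{3/2})$.*

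We describe the construction next. Appendices A–D prove Theorem 3.1, and Appendix E proves Proposition 3.2.

## 4 MOLECULES THAT COMPUTE THEIR OWN SHAPE

We may assume that $s$ is a power of two, and we index the ligands by $W=\mathbb F_2^{\log_2 s}$. Choose an integer $m$ and $\theta\in(0,1)$ with

$$m\ge2/\varepsilon,\qquad (2+B/\gamma)\,\theta\le\varepsilon/2. \tag{1}$$

Let $t$ be the least positive odd integer with $t^2>6\cdot13^3(k+1)$. Let $(V,E)$ be the grid graph on $\{1,\dots,t\}^3$. We call its nodes *cells* and write $E(v)$ for the edges at $v$. For $g\in W^E$, put $(\partial g)_v=\sum_{e\in E(v)}g_e$.

We build one ligand for each $\tau\in W^V$. Its shape will be governed by $\sigma=\sum_v\tau_v$. Throughout, *constant* means independent of $t$ and $\tau$. Each object in the construction has a *home* cell.

### 4.1 Hiding a sum in a list colouring

Cell $v$ owns colours $q_{v,j,w}$ for $1\le j\le m$ and $w\in W$. It also owns colours $p_{e,w}$ for each edge $e$ with lower end $v$ and each $w\in W$. A *proper colouring* gives each variable a colour from its list, with different colours for variables in *conflict*. There are two basic kinds of variables.

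- For $e\in E$ and $w\in W$, the variable $x_{e,w}$ has list $\{p_{e,w'}:w'\in W\}$. Its home is the lower end of $e$. Each ordered pair $(x_{e,w},x_{e,w'})$ with $w\ne w'$ is a conflict.
- For $v\in V$ and $1\le j\le m$, the *output* $y_{v,j}$ has list $\{q_{v,j,w}:w\in W\}$ and home $v$.

Suppose that variables $u_1,\dots,u_d$ have pairwise disjoint lists, and that $c_i$ is in the list of $u_i$. To *forbid* the assignment $u_1=c_1,\dots,u_d=c_d$, add a variable $z$ with list $\{c_1,\dots,c_d\}$ and conflicts $(z,u_i)$. Then $z$ can be coloured exactly when some $u_i\ne c_i$. For each cell $v$ we forbid the following assignments, giving the new variables home $v$.

- **(F1)** The assignment $y_{v,j}=q_{v,j,w}$, $y_{v',j'}=q_{v',j',w'}$, whenever $v'$ equals or neighbours $v$, $(v,j)\ne(v',j')$ and $w\ne w'$.
- **(F2)** The assignment $y_{v,1}=q_{v,1,w}$ and $x_{e,b_e}=p_{e,0}$ for all $e\in E(v)$, whenever $b\in W^{E(v)}$ and $w\ne\tau_v+\sum_eb_e$. We call the new variable $z_{v,b,w}$.

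**Lemma 4.1.** *A proper colouring exists. In every proper colouring, $y_{v,j}=q_{v,j,\sigma}$ for all $v$ and $j$.*

### 4.2 Turning colours into positions

There are $(m+3)s$ *kinds* of colours. The kind of $q_{v,j,w}$ is $(j,w)$, and the kind of $p_{e,w}$ consists of $w$ and the axis of $e$. Number the kinds $1,\dots,(m+3)s$ and put $M=1000\cdot2^{(m+3)s}$. Identify the colour of kind $i$ owned by $v$ with the point

$$Mv+(100\cdot2^i,0,0)\in\mathbb Z^3.$$

These points have the following distance property.

> **(D)** Colours of different cells are at least $0.9M$ apart. The distance between two distinct colours of one cell is a positive multiple of 100, is at most $0.1M$, and determines their unordered pair of kinds.

A *linkage* is a graph of *joints* and *bars* with prescribed bar lengths. A *$\delta$-configuration* places the joints in $\mathbb R^3$ with every bar length correct to within $\delta$. Joints may coincide. An *elbow* $[\rho,\rho']$ from one joint to another is a new joint, attached to them by bars of lengths $(\rho'+\rho)/2$ and $(\rho'-\rho)/2$ respectively. It can be placed exactly when their distance lies in $[\rho,\rho']$.

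Let $A_v$ be the set of integer points within distance $3M$ of $Mv$. The linkage $\Lambda(\tau)$ has three parts.

- **Anchors.** There is a joint for each point of $\bigcup_vA_v$. Two anchors in a common $A_v$ are joined by a bar whose length is their distance.
- **Variables.** There is a joint for each variable $u$. If $u$ has home $v$, it has an elbow $[1,2M]$ to the anchor $Mv$. It also has an elbow $[1,5M]$ to every other anchor of $A_v$ that is not in its list.
- **Conflicts.** Each conflict $(u,u')$ has an elbow $[5,5M]$ from $u$ to $u'$.

An elbow and its bars share the home of $u$. An anchor, or a bar between anchors, has as its home some fixed $v$ for which it lies in $A_v$.

The linkage is connected. Its degrees, and the number of joints and bars per home, are bounded by constants. Bar lengths are at least 1 and come from a constant finite set. The home of a bar is within Euclidean distance 6 of the homes of its ends.

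**Lemma 4.2.** *There are constants $\mu$ and $\delta\in(0,1/100]$, and a constant locally finite $\mathbb Z^3$-periodic set $Q\subset\mathbb R^3$, with the following properties.*

1. *$\Lambda(\tau)$ has a $0$-configuration in $Q$ with at most $\mu$ joints at any point and with each $y_{v,j}$ at $q_{v,j,\sigma}$.*
2. *In every $\delta$-configuration, the distance between $y_{v,j}$ and $y_{v,j'}$ differs from $\|q_{v,j,\sigma}-q_{v,j',\sigma}\|$ by less than 2.*

### 4.3 Turning the linkage into a hydrocarbon

We first form a *wireframe*, a graph of *corners* joined by straight *segments* of prescribed lengths. Call a rational number *odd* if it is a quotient of odd integers. Such numbers are dense.

Let $K$ be the absolute constant of Lemma B.1, and choose an odd rational $\eta>0$ with $(2K+4)\eta\le\delta$. For each bar length $\ell$, choose an odd rational $\tilde\ell$ within $\eta$ of $\ell$. The odd integer constants $h$ and $H$ are fixed in Appendix C and Section 4.4, respectively.

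- **Hubs.** Replace each joint by a complete binary tree of depth $h$, with segments of length $\eta/h$. Its leaves are called *ports*.
- **Links.** Replace each bar of length $\ell$ by a path between ports of the two hubs. The path has $K$ segments of length $\eta$, a middle segment of length $\tilde\ell$, and $K$ more segments of length $\eta$. Each port is used at most once, as specified in Appendix C.
- **Brushes.** At the root of each output hub, attach a stem followed by a complete binary tree of depth $H-1$. All $2^H-1$ segments of this *brush* have length $\eta/H$.

A brush stays within $\eta$ of its root, although its total length tends to infinity with $H$.

**Lemma 4.3.** *For any fixed $h$ and $H$ there is a constant $\kappa>0$ such that the wireframe has a drawing in $\mathbb R^3$ with these properties:*

- *segments have their prescribed lengths and meet at the tetrahedral angle;*
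- *segments without a common corner are at least $\kappa$ apart;*
- *each hub root is within $\eta$ of its joint's position in Lemma 4.2(1).*

Scale this drawing by a large odd multiple $\lambda$ of all the denominators, and subdivide the segments into unit bonds. Corners become tetrahedral atoms, and the other atoms are linear. Each segment has an odd number of bonds, which we make alternately single and triple, starting and ending with single. We require that

$$\lambda\kappa>\max(r,2R+1),\qquad \lambda\eta\ge R,\qquad\text{every segment has more than }4r\text{ bonds}. \tag{2}$$

Atoms on adjacent segments, $d_1$ and $d_2$ bonds from the common corner, are at distance

$$\sqrt{d_1^2+d_2^2+\tfrac23d_1d_2}\ \ge\ \max(d_1,d_2). \tag{3}$$

The scaled drawing is therefore a conformer. We take it as the input conformer and call the ligand $G(\tau)$.

**Lemma 4.4.** *For all $\tau,\tau'$ we have $G(\tau)\equiv_kG(\tau')$, and $\mathcal C(P,G(\tau))\equiv_k\mathcal C(P,G(\tau'))$ for every protein graph $P$.*

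For $w\in W$, let $G_w=G(\tau)$, where $\tau$ equals $w$ at one fixed cell and zero elsewhere. These ligands have a common size $n=O(t^3)=O(k^{3/2})$.

### 4.4 Building the pockets

The *active row* of a brush segment consists of its atoms that are at least $2R+1$ bonds from both ends. All active rows have the same number $\nu$ of atoms.

The length of hubs and links per cell is bounded independently of $H$. Choose $H$ so that brushes carry at least a fraction $1-\theta/2$ of the total length. Then choose $\lambda$ large enough that (2) holds and

$$\text{at least }(1-\theta)n\text{ atoms are active},\qquad \gamma_\nu\le(1+\theta)\gamma\nu. \tag{4}$$

Both choices are independent of $t$ and $\tau$.

Since $\gamma_\nu\ge\gamma\nu$, some pocket gives a row of $\nu$ atoms a gain of at least $(1-\theta)\gamma\nu$. Discard its atoms that are farther than $R$ from every atom of the row, and call the remainder a *sleeve*.

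Given $a\in[0,1]^W$, *mark* every colour $q_{v,j,w}$ with $j\le a_wm$. For each marked colour, put a sleeve around every active row of the brush of $y_{v,j}$ in the input conformer of $G_w$. The union of these sleeves is $P_a$.

The input conformer of $G_w$ thus has about a fraction $a_w$ of its brushes in sleeves. Appendix D uses property (D) to show that no placement can do substantially better.

## 5 CONSEQUENCES FOR DOCKING SURROGATES

Say that a surrogate $\hat\alpha$ has *order $k$* if $\hat\alpha(P,G)=\hat\alpha(P,G')$ whenever $G\equiv_kG'$. It may process the pocket in any way, and its depth, width and training data are unrestricted.

This class includes all networks bounded by $k$-WL on the complex, since Duplicator can extend any strategy by the identity on the protein. In particular, it includes the models in Proposition 3.2 of Karczewski et al. (2025).

For $k\ge3$ it also includes the SimpleSBDD scoring model, with rings counted by cycle rank and rotatable bonds counted as cut edges of prescribed local types. Indeed, node and edge counts, graph distances, and connectivity after deleting an edge are expressible in counting logic with four variables, which corresponds to 3-WL (Cai et al., 1992).

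**Corollary 5.1.** *For the ligands of Theorem 3.1 there is one pocket in which, under every protocol, the following hold for every order-$k$ surrogate.*

1. *It gives equal predictions to a ligand of affinity at least $1-\varepsilon$ and a ligand of affinity at most $\varepsilon$.*
2. *It errs by at least $1/2-\varepsilon$ on some ligand. In comparison, the constant $1/2$ errs by at most $1/2+\varepsilon$ on all these ligands in all pockets.*
3. *Selecting a ligand by predicted score, with ties broken uniformly, gives expected affinity at most $1/s+\varepsilon$.*

*Proof.* Take $a=(1,0,\dots,0)$. All $s$ predictions coincide by Theorem 3.1(1), and parts 2 and 3 of the theorem give the bounds. ∎

## 6 CONCLUSION AND BROADER IMPACT

In our model, the failure of message passing on protein–ligand complexes extends to every order, and the resulting error can cover essentially the whole range of the score. For fully flexible docking, a worst-case approximation within any fixed factor needs order $\Omega(n^{2/3})$. Up to a constant, that order already determines the score exactly.

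Guarantees for economical surrogates of this kind must therefore use assumptions about the ligands or the pockets. The work is theoretical and proposes no compounds for synthesis.

## 7 LIMITATIONS

**Size and chemistry:** The constant $C$ is enormous. Our ligands contain long polyyne chains, which we treat as exactly straight, and all bonds have equal length. The pockets are separated point sets and need not be folded proteins.

**Drug-like ligands:** Most drug-like molecular graphs are planar. Planar graphs are identified by 3-WL (Kiefer et al., 2019), and García et al. (2026) lower the dimension to two. Our theorem makes no claim about average error on such molecules.

**Information available to the model:** We do not cover models that use protein–ligand distances, equivariant coordinate features, or all distances within the ligand. With all pairwise distances, 2-WL determines a three-dimensional point cloud (Delle Rose et al., 2023).

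**Scoring:** We minimize the intermolecular energy exactly. We do not model Vina's intramolecular terms, its rotatable-bond normalization, its approximate search, or experimental binding.

## A THE LINKAGE COMPUTES THE HIDDEN SUM

We use one elementary fact twice.

> **(M)** Let $U\subseteq V$ induce a connected subgraph, let $u\in U$, and let $\zeta\in W^V$ vanish outside $U$. Then some $g\in W^E$, supported on edges inside $U$, makes $\zeta+\partial g$ vanish outside $u$. The remaining entry is $\sum_v\zeta_v$.

To obtain $g$, add $\zeta_v$ along a path in $U$ from $v$ to $u$, for each $v\in U$.

### A.1 Proof of Lemma 4.1

Consider a proper colouring. By (F1) and connectivity of the grid, there is a single $w$ with $y_{v,j}=q_{v,j,w}$ for all $v,j$. For each edge $e$, the $s$ variables $x_{e,\cdot}$ use their $s$ colours bijectively. Hence there is exactly one $b_e$ with $x_{e,b_e}=p_{e,0}$. By (F2),

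$$w=\tau_v+(\partial b)_v\qquad\text{for every }v.$$

Sum over $v$. Each edge occurs twice and $t^3$ is odd, so $w=\sigma$.

Conversely, the entries $\tau_v+\sigma$ sum to zero. By (M), they equal $(\partial b)_v$ for some $b\in W^E$. Set $x_{e,w}=p_{e,w+b_e}$ and $y_{v,j}=q_{v,j,\sigma}$. No forbidden assignment occurs, so the remaining variables can be coloured. ∎

### A.2 Proof of Lemma 4.2

**Part 1.** Put each anchor at its own point, and each variable at its colour in a proper colouring. A variable with home $v$ is then within $1.1M$ of $Mv$. It is at least 1 from every anchor outside its list, including $Mv$, and at most $4.1M$ from every anchor in $A_v$. Conflicting variables have equal or adjacent homes, so their distance lies in $[100,3.2M]$. Thus every elbow can be placed.

Choose each elbow's offset from its first end as a function of its interval and the vector between its ends. There are finitely many such data. All joints therefore lie in a set $Q=\mathbb Z^3+F$, where $F$ is a constant finite set. Each home has boundedly many joints, all within a constant distance of its centre $Mv$. This gives $\mu$.

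**Part 2.** A map $A_v\to\mathbb R^3$ that preserves all distances is the restriction of an isometry. By compactness, there is $\delta\in(0,1/100]$ such that any map preserving distances to within $\delta$ is pointwise within $1/100$ of an isometry. The sets $A_v$ are translates of one another, so $\delta$ is constant.

Take a $\delta$-configuration and a variable $u$ with home $v$. Apply an isometry so that every anchor of $A_v$ is within $1/100$ of its own point. The elbow to $Mv$ puts $u$ within $2M+0.03$ of that point. An integer point $c$ nearest to $u$ therefore belongs to $A_v$. The distance from $u$ to the anchor joint $c$ is at most

$$\sqrt3/2+0.01<0.88 .$$

If $c$ were not in the list of $u$, an elbow would force this distance to be at least $1-2\delta\ge0.98$. So $c$ is in the list, and we give $u$ the colour $c$.

Every variable is now within $0.88$ of the anchor joint of its colour. This statement does not depend on the isometries used. Conflicting variables are at least $5-2\delta$ apart, so the colouring is proper.

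By Lemma 4.1, $y_{v,j}$ has colour $q_{v,j,\sigma}$. For $j\ne j'$, the anchors $q_{v,j,\sigma}$ and $q_{v,j',\sigma}$ are joined by a bar. The error in the distance between the two outputs is thus at most $1.76+\delta<2$. ∎

## B CONFORMERS WITH IDEAL BOND ANGLES

Consecutive segments of a directed path meet at the tetrahedral angle exactly when their unit directions have inner product $1/3$.

### B.1 Chains reach every nearby position and direction

**Lemma B.1.** *There is an absolute constant $K$ with the following property. Given points $o,o'$ with $\|o-o'\|\le4$ and unit vectors $u,u'$, there is a path of $K$ unit segments from $o$ to $o'$, with directions $u_1,\dots,u_K$, such that consecutive vectors in $u,u_1,\dots,u_K,u'$ have inner product $1/3$. The path may cross itself.*

*Proof.* Take $o=0$. Let a rigid motion $T\in SE(3)$ represent the point $T(0)$ and the direction $T_*u$, where $T_*$ is its linear part. Let $Z$ be the group of rotations about the line $\mathbb Ru$, and put

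$$S=\{T: T(0)=T_*u,\ \langle T_*u,u\rangle=1/3\}.$$

This set is compact, and $S=ZTZ$ for every $T\in S$. The product set $S^j$ represents exactly the endpoints and final directions of admissible paths with $j$ segments.

Let $b_1,b_2,b_3$ be unit vectors with pairwise inner products $-1/3$. The directions $b_1,-b_2,b_3,-b_1,b_2,-b_3$ form a closed admissible hexagon, the chair form of cyclohexane. Hence $Z\subseteq S^6$. Writing the identity as $T_1\cdots T_6$ with $T_i\in S$ gives $T_1^{-1}\in S^5$, and therefore $S^{-1}\subseteq S^5$.

It follows that the increasing union $\mathcal H=\bigcup_{j\ge1}S^{6j}$ is a group, and that $T\mathcal HT^{-1}\subseteq\mathcal H$ for $T\in S$. So $\mathcal H$ contains $Z$, $TZT^{-1}$ and $T^2ZT^{-2}$. These are the rotation groups of three lines. The first two lines cross at $0$, and the last two cross at $T(0)\ne0$.

Rotations about two distinct concurrent lines generate all rotations about their common point. The full rotation groups about two distinct points generate $SE(3)$. Thus $\mathcal H=SE(3)$.

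By Baire's theorem, some $S^{6j}$ has nonempty interior. Finitely many translates of this interior cover the compact set $\{T:\|T(0)\|\le4\}$. Each translating element lies in $\mathcal H$, so this compact set lies in a single $S^K$. We can therefore reach $o'$ with any final direction $u_K$. Choose one with $\langle u_K,u'\rangle=1/3$. ∎

### B.2 Proof of Lemma 4.3

**Avoiding crossings.** Grow a finite tree of segments from a point $o$ with a given incoming direction. At each non-leaf corner, up to three outgoing segments are arranged tetrahedrally with the incoming one. A torsion angle turns them together on a circular cone.

Let $\mathcal O$ be a locally finite union of segments. Call a choice of torsions *good* if the tree does not cross itself and meets $\mathcal O$ at most in $o$. The good choices form an open set.

They are also dense. Adjust the torsions one at a time, from the root outwards. Away from the apex, a line meets at most two generators of a circular cone. Each of the finitely many nearby segments, whether in $\mathcal O$ or already placed, therefore excludes only finitely many values of the current torsion.

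**A periodic host.** To obtain one $\kappa$ for all $t$ and $\tau$, we draw a single infinite wireframe containing all the required ones. At each point of $Q$, provide $\mu$ hubs, each with a brush. For any two hubs whose points are at a distance $\ell$ in our finite set of bar lengths, provide a link for $\ell$ between every pair of their ports.

Choose an integer $N_0$ exceeding the diameter of every possible drawing of a link or of a hub with its brush. Modulo translations by $N_0\mathbb Z^3$, there are finitely many such pieces. We draw them one at a time, each together with its translates. A piece cannot meet its own translates. Let $\mathcal O$ denote everything drawn so far.

Draw the hubs and their brushes first. Choose a root outside $\mathcal O$ and within $\eta$ of the relevant point of $Q$. Then choose any incoming direction and good torsions.

Next consider a link between ports $o,o'$ of hubs assigned to $p,p'\in Q$. The ports are within $2\eta$ of $p$ and $p'$, respectively. The position of the middle segment is described by a starting point and a direction, so it is an element of $\mathbb R^3\times\mathbb S^2$. Let $U$ be the open set of positions whose two ends are less than $4\eta$ from $o$ and $o'$, respectively. It is nonempty, because it contains the segment starting at $p$ and pointing towards $p'$.

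Grow $K$ short segments from $o$, followed by the middle segment. The position of the latter is a smooth function $\Phi$ of the torsions. By Lemma B.1, scaled by $\eta$, the image of $\Phi$ contains $U$. By Sard's theorem, regular values are dense in $U$. The map $\Phi$ is open on the open set of its regular points, and good torsions are open and dense in that set. Hence the positions reached by good torsions contain an open dense subset of $U$.

The same holds when we grow from $o'$. Choose a position in both subsets. The two chains of short segments are disjoint: they lie within $(K+2)\eta$ of $p$ and $p'$, respectively, while $\|p-p'\|\ge1>(2K+4)\eta$. The resulting link has tetrahedral angles, including with its two hubs. It does not cross itself, and it meets $\mathcal O$ only at its ports.

The completed host is periodic and locally finite, and segments without a common corner are disjoint. Their distances therefore have a positive lower bound $\kappa$.

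Finally, take the configuration of Lemma 4.2(1), and assign distinct hubs to joints that occupy the same point. The required brushes and links are all present in the host. Each port is used at most once, so all angles in this subgraph are tetrahedral. ∎

## C INDISTINGUISHABILITY

### C.1 Symmetries of the construction

Let $\Lambda^*$ be the linkage obtained by including $z_{v,b,w}$ in (F2) for *all* $w$. It contains every $\Lambda(\tau)$. The additive group $\Gamma=W^E$ acts on it by

$$x_{e,w}\mapsto x_{e,w+g_e},\qquad z_{v,b,w}\mapsto z_{v,\,b+g|_{E(v)},\,w}.$$

Anchors and all other variables are fixed, and elbows follow their ends. This action preserves lists, conflicts, lengths and homes.

The variable $z_{v,b,w}$ is absent from $\Lambda(\tau)$ exactly when $w=\tau_v+\sum_eb_e$. Hence $g$ maps $\Lambda(\tau)$ onto $\Lambda(\tau+\partial g)$. The image of a joint or bar with home $v$ depends only on $g|_{E(v)}$.

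**Assigning ports.** Each orbit $O$ of bars has at most $s^6$ elements. Put $h_2=6\log_2s$. Fix a bar $\beta_O\in O$ and a linear map $\pi_O:\Gamma\to\mathbb F_2^{h_2}$ whose kernel is the stabilizer of $\beta_O$. Give the bar $g\beta_O$ the *code* $\pi_O(g)$. This is well defined and injective on $O$.

For each orbit of joints, number the incident bar orbits by binary strings of length $h_1$. Degrees are bounded, so we can take $h_1$ constant with $h=h_1+h_2$ odd. Index the ports of a hub by their root-to-leaf strings. Attach each bar at the port given by its orbit number followed by its code.

Now let $g$ map the hub of a joint $u$ to the hub of $gu$. It keeps the orbit number of each port and adds the corresponding $\pi_O(g)$ to the code, adding zero for unused numbers. This preserves common prefixes, so it defines an isomorphism of rooted trees. It sends the port of a bar $\beta$ to the port of $g\beta$. It therefore extends along the links, and by the identity on brushes.

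Let $G^*$ be the labelled bond graph built from $\Lambda^*$ as in Section 4.3. It need not have a conformer. We have shown that $\Gamma$ acts on $G^*$ by automorphisms, and each $G(\tau)$ is an induced subgraph of $G^*$.

Give hub and brush atoms the home of their joint, and interior link atoms the home of their bar. Let $N(v)$ be the set of cells within distance 6 of $v$. Then:

- **(S1)** $g$ preserves homes and maps $G(\tau)$ onto $G(\tau+\partial g)$.
- **(S2)** The set of atoms of $G(\tau)$ with home $v$ depends only on $\tau_v$.
- **(S3)** The image under $g$ of an atom with home $v$ depends only on the values of $g$ on edges with an end in $N(v)$.

**Distances within the cutoff.** By (2) and (3), two atoms within distance $r$ in an input conformer are joined by a path of at most $2r$ bonds. Any such path contains at most one corner, so its labels determine the distance between its ends.

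A path of at most $2r$ bonds in $G^*$ between atoms of $G(\tau)$ stays in $G(\tau)$, since otherwise it would traverse an entire deleted link. Consequently, any restriction of an automorphism of $G^*$ that maps atoms of $G(\tau)$ to atoms of $G(\tau')$ preserves all features visible to the model.

### C.2 Proof of Lemma 4.4

Let $X$ be a set of at most $k+1$ cells, and put $N(X)=\bigcup_{v\in X}N(v)$. Then

$$|N(X)|\le13^3(k+1)<t^2/6.$$

Join two independent uniformly random cells by changing their three coordinates in order. Each leg of this path contains a given cell with probability at most $t^{-2}$. So the path avoids $N(X)$ with probability greater than $1/2$.

It follows that the grid minus $N(X)$ has a component $D(X)$ containing more than half of all cells. This component is unique, and $X\subseteq X'$ implies $D(X')\subseteq D(X)$.

In the game on $G(\tau)$ and $G(\tau')$, let $X$ be the set of homes of pebbled atoms. Duplicator maintains an element $g\in\Gamma$ such that:

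- $g$ maps each pebbled atom of $G(\tau)$ to its partner;
- $\tau+\partial g+\tau'$ vanishes outside $D(X)$.

Initially $g=0$ works, because $D(\emptyset)=V$. Lifting a pair of pebbles preserves both conditions.

Suppose that Spoiler plays an unused pair. For each cell $v$, use (M) to change $g$ only on edges inside $D(X)$, obtaining an element $g^v$ for which $\tau+\partial g^v+\tau'$ vanishes outside $D(X\cup\{v\})$. By (S3), $g^v$ agrees with $g$ on the pebbled atoms.

Since $v\notin D(X\cup\{v\})$, the vectors $\tau+\partial g^v$ and $\tau'$ agree at $v$. By (S1) and (S2), $g^v$ maps the atoms of $G(\tau)$ with home $v$ bijectively onto those of $G(\tau')$.

Duplicator plays the union of these bijections over all $v$. If Spoiler selects an atom with home $v$, she replaces $g$ by $g^v$, and both conditions hold again. The pebbles always follow an automorphism of $G^*$, so Duplicator wins.

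On the complexes, she extends each bijection by the identity on $P$. Features within the protein are unchanged. Features between protein and ligand depend only on endpoint labels, which are preserved. ∎

## D DOCKING SCORES: PROOF OF THEOREM 3.1

The size and degree bounds follow from the construction, and part 1 is Lemma 4.4. Fix $a\in[0,1]^W$ and $w\in W$.

**The sleeves form a pocket.** By (2) and (3), distinct active rows of one input conformer are at least $2R+1$ apart. Before scaling, the brush of $y_{v,j}$ in $G_w$ lies within $2\eta$ of $q_{v,j,w}$. Rows belonging to different ligands thus lie near different colours, and after scaling they are at least $99\lambda\ge2R+1$ apart.

Distinct sleeves are therefore at least 1 apart, so $P_a$ is a pocket. In an input conformer, an active row interacts only with its own sleeve, if it has one.

**Lower bound on affinity.** Every protocol allows the input conformer of $G_w$. In it, a fraction $\lfloor a_wm\rfloor/m$ of the active rows have sleeves. By (4), at most $\theta n$ atoms are inactive, and each loses at most $B$. Using (1),

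$$
\alpha(P_a,G_w)\ \ge\ (1-\theta)^2\frac{\lfloor a_wm\rfloor}{m}-\frac{B\theta}{\gamma}
\ \ge\ a_w-\frac1m-2\theta-\frac{B\theta}{\gamma}\ \ge\ a_w-\varepsilon .
$$

**Upper bound on affinity.** Consider any placement of $G_w$. Call a brush *engaged* if one of its atoms is within $R$ of an atom of $P_a$. To count the engaged brushes, divide all coordinates by $\lambda$.

Every segment is straight and has its prescribed length, because its interior atoms are linear. The ends of a link's middle segment are within $(K+1)\eta$ of the corresponding hub roots. The distance between these roots thus differs from the bar length by at most $(2K+3)\eta\le\delta$. So the hub roots form a $\delta$-configuration, and Lemma 4.2(2) applies with $\sigma=w$.

The root of an engaged brush is within $5\eta$ of a marked colour. This bound is the sum of four distances:

- at most $\eta$ from the root to the interacting atom;
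- at most $R/\lambda\le\eta$ from that atom to a sleeve atom;
- at most $R/\lambda\le\eta$ from the sleeve atom to the row around which it was built;
- at most $2\eta$ from that row to its colour.

Suppose that the brushes of $y_{v,j}$ and $y_{v,j'}$, with $j\ne j'$, are both engaged, near marked colours $c$ and $c'$. Then

$$\Big|\,\|c-c'\|-\|q_{v,j,w}-q_{v,j',w}\|\,\Big|<2+10\eta<3 .$$

By (D), $c$ and $c'$ are distinct colours of one cell. Both distances are multiples of 100, so they are equal. By (D) again, the kinds of $c$ and $c'$ are $(j,w)$ and $(j',w)$ in some order. Since both colours are marked, $j,j'\le a_wm$.

Each cell therefore has at most $\max(1,a_wm)$ engaged brushes. An active row in an engaged brush gains at most $\gamma_\nu\le(1+\theta)\gamma\nu$. The other active rows gain nothing, and the inactive atoms gain at most $B\theta n$ in total. Since the placement was arbitrary,

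$$
\alpha(P_a,G_w)\ \le\ (1+\theta)\max\Big(\frac1m,a_w\Big)+\frac{B\theta}{\gamma}
\ \le\ a_w+\frac1m+\theta+\frac{B\theta}{\gamma}\ \le\ a_w+\varepsilon .
$$

This proves part 2.

**The range of the score.** In any pocket $P$, moving the input conformer far away gives energy zero, so $\alpha(P,G_w)\ge0$. Bounding the gain of every active row by $\gamma_\nu$ gives $\alpha(P,G_w)\le1+\theta+B\theta/\gamma\le1+\varepsilon$. This proves part 3. ∎

## E OPTIMALITY OF THE SIZE: PROOF OF PROPOSITION 3.2

Take the input conformer of $G$ and put $d=\lceil n^{1/3}\rceil$. For each coordinate axis, some residue modulo $d$ is taken by the integer part of that coordinate for at most $n/d$ atoms. Delete these atoms, at most $3n/d$ in total.

A bond changes each integer part by at most one, so every remaining component lies in a cube of side $d$. Sweep this cube with bags consisting of two consecutive unit layers. Atoms are at least 1 apart, so each bag has $O(d^2)$ atoms. Concatenating these decompositions and adding the deleted atoms to every bag shows that $G$ has treewidth $O(n^{2/3})$.

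Kiefer and Neuen (2019) prove that, for $k\ge2$, $k$-WL distinguishes a graph of treewidth at most $k$ from every non-isomorphic graph. We can encode the atom labels by attaching five leaves to each linear atom. This preserves both $k$-WL equivalence and the treewidth bound.

For a suitable absolute $c$, the hypotheses therefore imply that $G$ and $G'$ are isomorphic as labelled bond graphs. They have the same conformers, and hence the same fully flexible docking scores. Theorem 3.1(2), with $a=(1,0,\dots,0)$ and $\varepsilon<1/2$, requires different scores. Its ligands must therefore satisfy $k<cn^{2/3}$. ∎
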